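# The Optimal Rate of Hard Violation in Adversarial Constrained MDPs with Bandit Feedback, for Every Transition Function up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon episodic Constrained Markov Decision Processes (CMDPs) with at least two actions, bandit feedback, and losses and constraints chosen by an oblivious adversary. Some policy is assumed to be feasible in every episode. A recent paper claims $\widetilde{\mathcal O}(\sqrt T)$ regret and hard violation in this setting. We show that no transition function admits this guarantee, and we determine what each one does admit.

We define a parameter $\kappa\in[\sqrt H,H]$, where $H$ is the horizon, from the time a trajectory needs to reconnect with the bulk of a policy's flow. Subject to sublinear regret, the optimal hard violation per episode as $T\to\infty$ is $\kappa$, up to factors logarithmic in the size of the CMDP. This holds whether or not the transitions are known. Up to absolute constants, the rate is $\sqrt H$ for transitions with full support, $H^{3/4}$ for an uncontrolled random walk, and an explicit Euclidean norm for deterministic transitions. With known transitions, our algorithm has $\widetilde{\mathcal O}(\sqrt{HSAT})$ regret for large $T$. Its burn-in time and lower-order violation term depend on the least probability of a trajectory.

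## 1 Introduction

Reinforcement learning systems must often respect a safety or budget requirement while they learn. The CMDP (Altman, 1999) models this by attaching a constraint cost to each state-action pair and requiring the expected total cost of a policy to be nonpositive. In the online version, a learner plays $T$ episodes and is judged by its regret and its constraint violation. Three features of the problem matter here.

1. **Hard violation.** Only the positive part of each episode's expected cost is counted. A safe episode does not compensate for an unsafe one.
2. **Adversarial constraints.** Costs change arbitrarily between episodes, subject to one policy being feasible throughout.
3. **Bandit feedback.** The learner sees costs along one trajectory. The expected cost of its policy also depends on the trajectories it did not see.

Under full feedback, the method of Sinha & Vaze (2024) gives $\widetilde{\mathcal O}(\sqrt T)$ regret and hard violation. Anonymous (n.d.), which we call the *source paper*, transfers this method to CMDPs. Its Theorems 3 and 5 claim the same rates under bandit feedback, and its Section 6 asks for the best dependence on the size of the CMDP. Two gaps remain.

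**(G1)** The bandit proofs do not hold. Equations 40–41 and 81–82 of the source paper subtract an upper bound on a bias term where a lower bound is needed. Its bandit algorithms also use the expected violation of the current policy, which bandit feedback does not reveal.

**(G2)** Aggarwal (2026) shows, on a one-dimensional convex problem, that noise with an unspecified law can force linear hard violation. In a CMDP, the learner reads costs exactly and chooses where to read them. That example does not tell us how much violation a given transition function forces.

**Table 1:** Guarantees when one policy or action is feasible in every round. The last two rows assume $A\ge2$ and an oblivious adversary, and hide logarithms of $SA$.

| Work | Feedback | Scope | Regret | Hard violation |
|---|---|---|---|---|
| Source paper, Theorem 2 | Full | Known transitions | $\mathcal O(\sqrt T)$ | $\widetilde{\mathcal O}(\sqrt T)$ |
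| Source paper, Theorems 3, 5 | Bandit | Claimed for all CMDPs | $\widetilde{\mathcal O}(\sqrt T)$ | $\widetilde{\mathcal O}(\sqrt T)$ |
| Aggarwal (2026) | Noisy values | One convex example | $o(T)$ required | $\Omega(T)$ |
| **Theorem 1** | Bandit | Every transition function | $o(T)$ required | $\widetilde\Omega(\kappa T)$ |
| **Theorems 2, 3** | Bandit | Every transition function, known / unknown | $\mathcal O(\sqrt T)$ / $o(T)$ | $26\kappa T+o(T)$ |

**Our Contributions:** We answer the following question. **(Q)** *Given a transition function, how much hard violation per episode must a no-regret learner incur under bandit feedback?* Under the assumptions of Table 1, our results are as follows.

- For every transition function and every $T$, regret or hard violation is $\widetilde\Omega(\kappa T)$. It is also $\Omega(\sqrt H\,T)$, so no bandit algorithm satisfies the bounds claimed in the source paper. This remains true if the learner is given a strictly feasible policy.
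- We give an algorithm with hard violation $26\kappa T+o(T)$ and sublinear regret, for known or unknown transitions. The $o(T)$ terms depend on the transition function.
- We remove the logarithms for deterministic transitions, transitions with full support, and the uncontrolled random walk.

One might expect the answer to be the standard deviation of a trajectory's cost, and hence to grow with the mixing time. It is not. A chain with full support has rate $\Theta(\sqrt H)$ however slowly it mixes. What matters is how much occupancy sits on state-action pairs that *cannot appear in the same episode*.

Section 2 discusses earlier work, and Section 3 defines the model and $\kappa$. Sections 4 and 5 treat known and unknown transitions. Section 6 compares the bounds, and Section 7 concludes.

## 2 Related Works

We group the earlier work by subject.

**Online Learning in MDPs and CMDPs:** Zimin & Neu (2013) obtain $\widetilde{\mathcal O}(\sqrt{HSAT})$ regret with known transitions by entropic mirror descent on occupancy measures. We use their update. Zhu et al. (2025) and Yu, Wei & Lee (2026) bound hard violation for adversarial constraints under full constraint feedback. Stradi et al. (2026) treat constrained bandits, with guarantees that depend on how far the constraints are from stationary. The source paper activates its constraint gradient when the observed trajectory cost is positive. We keep that idea, but smooth the switch and apply it to a different estimate.

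**Online Learning with Constraints:** Mannor et al. (2009) prove impossibility for comparators that are feasible only on average. Our comparator is feasible in every episode. Our exponential multiplier follows Sinha & Vaze (2024), with a slack in the dual update as in Yu, Lee & Lee (2026) and Aggarwal (2026). Aggarwal's lower bound is the closest to ours. It hides a random constraint shift inside observation noise, and our Lemmas 1 and 2 adapt this two-instance argument. Chen et al. (2021) use correlated costs with indistinguishable observations in nonlinear combinatorial bandits.

**Combinatorial and Probabilistic Tools:** Fox (2006) and Fox et al. (2010) find large, mutually incomparable sets in partial orders, at a logarithmic loss. Lemma 4 is a weighted, layered relative of these results. It is proved by pruning non-expanding sets, as in Upfal (1994). Lemma 3 was suggested by the mean value theorem of Ásgeirsson (1937). Lemma 5 combines the thinning of Matérn (1960) with the weights of Horvitz & Thompson (1952), and uses an induction in the style of John & Nirenberg (1961). We prove all these lemmas in full.

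## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$, and $\rho(U)=\sum_{e\in U}\rho(e)$.

### 3.1 Constrained Markov Decision Process

The CMDP is loop-free, with $H$ decision layers, fixed initial and terminal states, $S$ states in total, and transition function $\mathcal P$. Every state has the same $A\ge2$ actions.

Let $E_h$ be the set of reachable state-action pairs in layer $h\in[H]$. Put $E=\bigcup_hE_h$ and $d=|E|$, so that $2H\le d\le SA$. The layer of $e$ is $h(e)$. A *trajectory* is a sequence $\tau=((s_h,a_h))_{h\le H}$ from the initial state with
$$p(\tau):=\prod_{h<H}\mathcal P(s_{h+1}\mid s_h,a_h)>0 .$$
Put $p=\min_\tau p(\tau)$. Deterministic transitions have $p=1$.

The adversary fixes losses $\ell_t\in[0,1]^E$ and constraints $c_t\in[-1,1]^E$ in advance. In episode $t$, the learner chooses a Markov policy $\pi_t$, possibly at random. It observes one trajectory of $\pi_t$ and the entries of $\ell_t$ and $c_t$ along it.

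### 3.2 Occupancy Measures and the Optimal Rate

Let $\rho^\pi(e)$ be the probability that $\pi$ visits $e$. These vectors form a compact convex set $\Omega$ (Altman, 1999), and $\rho(E_h)=1$ for all $\rho\in\Omega$.

An instance is *feasible* if some $\rho\in\Omega$ has $\langle\rho,c_t\rangle\le0$ for all $t$. Let $\rho^\star$ have the least total loss among these. As in the source paper,
$$\mathcal R_T=\sum_{t=1}^T\langle\rho^{\pi_t}-\rho^\star,\ell_t\rangle,\qquad \mathcal Z_T=\sum_{t=1}^T\langle\rho^{\pi_t},c_t\rangle^+ .$$

For a given algorithm and transition function, let $\mathsf R_T$ and $\mathsf Z_T$ be the suprema of $\mathbb E\mathcal R_T$ and $\mathbb E\mathcal Z_T$ over feasible instances. Both are nonnegative. The **optimal rate** $v^\star(\mathcal P)$ is the infimum of $\limsup_T\mathsf Z_T/T$ over algorithms that know $\mathcal P$ and $T$ and have $\mathsf R_T=o(T)$.

### 3.3 The Reconnection Scale

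Call $e$ and $f$ *compatible*, written $e\sim f$, if some trajectory contains both. For $U\subseteq E_h$, the *cone* $C_j(U)$ consists of the pairs in $E_j$ compatible with some member of $U$. Two trajectories can be spliced at a common pair, which gives two facts.

- **(F1)** If $h(e)\le h(f)\le h(g)$ and $e\sim f\sim g$, then $e\sim g$. Every pairwise compatible set lies on one trajectory.
- **(F2)** A trajectory that meets $C_j(U)$ stays in the cones as $j$ moves farther from $h$. Hence $\rho(C_j(U))$ is nondecreasing as $j$ moves away from $h$, in either direction.

**Definition 1 (Reconnection radius).** For $\rho\in\Omega$ and $e\in E_h$, let $r_\rho(e)$ be the least integer $r\ge1$ with
$$\rho(C_{h+r}(e))>\tfrac12\quad\text{and}\quad\rho(C_{h-r}(e))>\tfrac12 .$$
A condition is waived if its layer lies outside $[H]$. Thus $r_\rho(e)\le H$.

If $h(f)-h(e)\ge r_\rho(e)+r_\rho(f)$, then the cones of $e$ and $f$ in layer $h(e)+r_\rho(e)$ both have mass above $1/2$. They intersect, so $e\sim f$. Therefore
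$$e\not\sim f\ \Longrightarrow\ |h(e)-h(f)|<2\max\{r_\rho(e),r_\rho(f)\}.\tag{1}$$

**Definition 2 (Reconnection scale).** The number $\kappa=\kappa(\mathcal P)$ is the positive solution of
$$\kappa^2=\Phi(\kappa),\qquad \Phi(x):=\max_{\rho,\rho'\in\Omega}\ \sum_{e\in E}\rho'(e)\min\{r_\rho(e),x\}.\tag{2}$$

The maximum is attained because only finitely many functions $r_\rho$ occur. The ratio $\Phi(x)/x$ is continuous, nonincreasing, and equal to $H$ on $(0,1]$. So $\kappa$ is unique and $\sqrt H\le\kappa\le H$. Moreover, $x^2\le\Phi(x)$ implies $x\le\kappa$.

### 3.4 A Toy Example

Take one state per layer, two actions, and the uniform policy. Let $\xi_1,\dots,\xi_H$ be independent uniform signs. If the two actions in layer $h$ cost $(\xi_h,-\xi_h)$, the policy has expected cost zero. If they cost $(\xi_h,\xi_h)$, its expected cost is $\sum_h\xi_h$, of order $\sqrt H$. Every trajectory shows independent uniform signs in both cases.

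The next definition records what this example uses.

**Definition 3 (Twins).** Distributions $\mathsf D^-,\mathsf D^+$ on $[-1,1]^E$ are *twins for $\rho$ with gap $\Delta$* if:

1. their restrictions to any one trajectory have the same law;
2. $\langle\rho,c\rangle\le0$ almost surely under $\mathsf D^-$;
3. $\mathbb E\langle\rho,c\rangle^+\ge\Delta$ under $\mathsf D^+$.

## 4 Known Transition Function

### 4.1 The Lower Bound

Twins concern a single policy. The first lemma prevents the learner from escaping to another one.

**Lemma 1.** *If some $\rho\in\Omega$ has twins with gap $\Delta$, then every algorithm satisfies $\mathsf Z_T+\frac12\mathsf R_T\ge\Delta T/32$ for every $T$. This holds even if the learner is given a policy whose expected cost is at most $-H/8$ in every episode.*

*Proof.* See Appendix A.1. □

Call $(X,Y)$ an *exclusive pair* if $X,Y\subseteq E$ and no trajectory meets both. In the next two lemmas, $(X_i,Y_i)_{i\in[k]}$ are exclusive pairs and all $2k$ sets are disjoint.

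**Lemma 2.** *If $\rho(X_i),\rho(Y_i)\ge y_i>0$, then $\rho$ has twins with gap $\big(\sum_iy_i^2/3\big)^{1/2}$.*

*Proof.* See Appendix A.2. □

Apply this to the policy that is uniform on two fixed actions, with one exclusive pair per layer. Every transition function then has twins with gap
$$\Delta=\sqrt{H/12}.\tag{3}$$

Lemma 2 is too weak when the pairs are unbalanced, as happens when nature occasionally forces a long detour. For masses $x\gg y$ it gives only $y\sqrt k$. The next lemma correlates different pairs to do better.

**Lemma 3.** *If $\rho(X_i)\ge x$ and $\rho(Y_i)\ge y$, where $0<y\le x$, then $\rho$ has twins with gap*
$$\frac{\min\{ky,\sqrt{kxy}\}}{30\sqrt{\ln(20k)}}.$$

*Proof.* See Appendix A.3. □

It remains to find exclusive pairs. A large radius says that one cone stays small for a long time. That cone may have negligible mass, and a union of such cones may grow quickly. The next lemma deals with both problems. Put $N=\lceil\log_2d\rceil+1$.

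**Lemma 4.** *Let $\mu\in\Omega$, $D\ge1$ and $h+D-1\le H$. Suppose $F\subseteq E_h$ has mass $w=\mu(F)>0$, and $\mu(C_{h+D-1}(e))\le3/4$ for every $e\in F$. Then layers $h,\dots,h+D-1$ contain an exclusive pair with*
$$\mu(X)\ge\frac{D}{8N},\qquad\mu(Y)\ge\frac{wD}{16N}.$$
*The same holds with time reversed.*

*Proof.* See Appendix A.4. □

We now combine the lemmas. Let $\rho,\rho'$ attain the maximum in (2) at $\kappa$, and put $\mu=(\rho+\rho')/2$ and $L=1+\ln H$. For $D\in[H]$ define
$$m_D=\rho'\{e:r_\rho(e)\ge D\},\qquad\kappa_0=\max_{D\in[H]}\min\{m_D,\sqrt{Dm_D}\}.$$
Then $m_D\le\kappa_0+\kappa_0^2/D$, so
$$\kappa^2=\int_0^\kappa\rho'\{r_\rho>u\}\,du\le\kappa\kappa_0+\kappa_0^2L .$$
It follows that $\kappa_0\ge\kappa/(2\sqrt L)$. Fix $D$ attaining $\kappa_0$. If $D=1$, then $\kappa_0=\sqrt H$ and (3) suffices.

Suppose $D\ge2$. Every $e$ with $r_\rho(e)\ge D$ has a forward or backward cone at distance $D-1$ with $\rho$-mass at most $1/2$, and hence $\mu$-mass at most $3/4$. One direction accounts for at least half of $m_D$. By symmetry, take it to be forward. Let $w_h$ be the $\mu$-mass of these elements in layer $h$. Then $\sum_hw_h\ge m_D/4$.

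Some residue class of $h$ modulo $D$ carries at least $m_D/(4D)$ of this sum. Sort its values $w_h$ in decreasing order. Since $\sum_{k\le H}1/k\le L$, there is a $k$ whose $k$-th largest value $w$ satisfies
$$kw\ge\frac{m_D}{4DL}.$$

The windows $[h,h+D-1]$ of the $k$ largest values are disjoint. Lemma 4 gives an exclusive pair in each, with masses at least $x=D/(16N)$ and $y=wx$. Hence
$$\min\{ky,\sqrt{kxy}\}\ge\min\Big\{\frac{m_D}{64NL},\frac{\sqrt{Dm_D}}{32N\sqrt L}\Big\}\ge\frac{\kappa_0}{64NL}.$$
By Lemma 3, $\mu$ has twins with gap $\Omega(\kappa/(NL^2))$. Lemma 1 and (3) now give our first theorem.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for every transition function with $A\ge2$, every $T$, and every algorithm with bandit feedback,*
$$\mathsf Z_T+\tfrac12\mathsf R_T\ \ge\ c_0\,T\max\Big\{\sqrt H,\ \frac{\kappa}{\ln(SA)\,(1+\ln H)^2}\Big\}.$$
*This holds even if the learner knows $\mathcal P$ and a policy that is strictly feasible with margin $H/8$.*

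### 4.2 The Upper Bound

Fix $\rho\in\Omega$ and write $r=r_\rho$. We first estimate $V=\langle\rho,c\rangle$ from the costs on one trajectory. That trajectory need not be typical of $\rho$.

Let $E_0=\{e:\rho(e)>0,\ r(e)\le\kappa\}$. Order $E_0$ by a strict total order $\prec$ along which $r$ is nondecreasing. Say that $f$ *blocks* $e$ if $e\prec f$ and $|h(e)-h(f)|<2r(f)$. Draw independent Bernoulli variables $\zeta_e$ with means $q_e=\rho(e)/(32r(e))$, and set
$$K_e=\frac{\zeta_e}{q_e}\prod_{f\text{ blocks }e}\frac{1-\zeta_f}{1-q_f},\qquad\widehat V=\sum_{e\in E_0}\rho(e)c(e)K_e .$$
By (1), the *kept set* $\{e:K_e>0\}$ is pairwise compatible.

**Lemma 5.** *For every $c\in[-1,1]^E$, we have $\mathbb E|\widehat V-V|\le9\kappa$.*

*Proof.* See Appendix A.5. □

To obtain a gradient, we must read one more cost $c(e)$ in the same episode. This requires discarding the kept elements that are incompatible with $e$. Define
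$$\widehat V_e=\sum_{f\in E_0,\ f\sim e}\rho(f)c(f)K_f,\qquad\chi(v)=\min\{1,v^+/\kappa\},\qquad g(e)=c(e)\,\mathbb E\chi(\widehat V_e).$$
The vector $g$ is a linear substitute for the hard constraint.

**Lemma 6.** *For every $\rho'\in\Omega$,*
$$\langle\rho',g\rangle\le\langle\rho',c\rangle^++8\kappa,\qquad\text{and}\qquad\langle\rho,c\rangle^+\le\langle\rho,g\rangle+18\kappa .$$

*Proof.* See Appendix A.6. □

A *probe at $\rho$* estimates $g$ in one episode:

1. Draw the variables $\zeta$ and an independent uniform $e\in E$.
2. Using (F1), choose a trajectory $\tau$ through $e$ and all kept elements compatible with $e$.
3. Play the actions of $\tau$, whatever states occur.
4. If $\tau$ is realized, return $\widehat g=\frac{d}{p(\tau)}c(e)\chi(\widehat V_e)\mathbf 1_e$. Otherwise return $0$.

Then $\mathbb E\widehat g=g$ and $\|\widehat g\|_1\le G:=d/p$.

Let $\mathrm{KL}(x\|y)=\sum_i(x_i\ln(x_i/y_i)-x_i+y_i)$.

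> **Algorithm 1 (Probe and Gate)**
>
> Set $\eta=\sqrt{H/(dT)}$, $\Lambda=T^{1/3}/(2G)$, $\theta=T^{-2/3}/(2G)$, $\varepsilon=10GT^{-1/6}$ and $b=8\kappa+\varepsilon$.
>
> Let $\rho_1$ minimize $\sum_e\rho(e)\ln\rho(e)$ over $\Omega$, and let $\lambda_1=\theta$. For $t=1,\dots,T$:
>
> 1. Put $\gamma_t=\frac12\max\{T^{-1/2},\lambda_t/\Lambda\}$.
> 2. With probability $\gamma_t$, probe at $\rho_t$. Set $\widetilde g_t=\widehat g/\gamma_t$ and $\widehat\ell_t=0$.
> 3. Otherwise, play the policy inducing $\rho_t$. Set $\widetilde g_t=0$ and $\widehat\ell_t(e)=\dfrac{\ell_t(e)\mathbf 1\{e\text{ visited}\}}{(1-\gamma_t)\rho_t(e)}$.
> 4. Update $\rho_{t+1}=\arg\min_{\rho\in\Omega}\ \eta\langle\rho,\widehat\ell_t+\lambda_t\widetilde g_t\rangle+\mathrm{KL}(\rho\|\rho_t)$.
> 5. Update $\lambda_{t+1}=\min\{\Lambda,\ \lambda_t\exp(\theta(\langle\rho_t,\widetilde g_t\rangle-b))\}$.

We use the standard bound for entropic mirror descent on a compact convex subset of the nonnegative orthant (Zimin & Neu, 2013; Orabona, 2019). If $x_1$ is positive and $\eta z_t\ge-1$ entrywise, then every $x$ in the set satisfies
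$$\sum_t\langle x_t-x,z_t\rangle\le\frac{\mathrm{KL}(x\|x_1)}\eta+\eta\sum_t\sum_ix_t(i)z_t(i)^2.\tag{4}$$

Assume $T\ge(10G)^6$. Then $\varepsilon\le1$, $4H\le T^{1/6}$ and $b\le5G$. We also have $\lambda_t/\gamma_t\le2\Lambda$ and $1/\gamma_t\le2\sqrt T$. Since $2\eta\Lambda G\le1$ and $2\theta G\sqrt T\le1$, inequality (4) applies to both updates.

Let $\mathbb E_t$ denote expectation given the past, and let $g_t$ be the vector $g$ for $(\rho_t,c_t)$. Then $\mathbb E_t\widehat\ell_t=\ell_t$, $\mathbb E_t\widetilde g_t=g_t$, and
$$\mathbb E_t\sum_e\rho_t(e)\big(\widehat\ell_t(e)+\lambda_t\widetilde g_t(e)\big)^2\le2d+2\Lambda G^2\lambda_t,$$
$$\mathbb E_t\big(\langle\rho_t,\widetilde g_t\rangle-b\big)^2\le4G^2\sqrt T+2b^2 .$$

Put $R_0=\sqrt{HdT}(\ln d+2)$. Since $\mathrm{KL}(\rho^\star\|\rho_1)\le H\ln d$, inequality (4) gives, for each fixed $\lambda\in[0,\Lambda]$,
$$\mathbb E\sum_t\langle\rho_t-\rho^\star,\ell_t+\lambda_tg_t\rangle\le R_0+0.1\,\varepsilon\,\mathbb E\sum_t\lambda_t,$$
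$$\mathbb E\sum_t(\lambda-\lambda_t)(\langle\rho_t,g_t\rangle-b)\le\frac{\mathrm{KL}(\lambda\|\theta)}\theta+0.3\,\varepsilon\,\mathbb E\sum_t\lambda_t .$$

Lemma 6 gives $b-\langle\rho^\star,g_t\rangle\ge\varepsilon$. Adding the two inequalities, with $0.1\,\varepsilon\,\mathbb E\sum_t\lambda_t$ to spare, we obtain
$$\mathbb E\sum_t\Big[\langle\rho_t-\rho^\star,\ell_t\rangle+\lambda\big(\langle\rho_t,g_t\rangle-b\big)+\frac\varepsilon2\lambda_t\Big]\le R_0+\frac{\mathrm{KL}(\lambda\|\theta)}\theta.\tag{5}$$

*Regret.* Take $\lambda=0$, so the right side is $R_0+1$. Probes add at most
$$H\,\mathbb E\sum_t\gamma_t\le\frac{H\sqrt T}2+\frac H{2\Lambda}\mathbb E\sum_t\lambda_t$$
to the regret. Since $H/\Lambda\le\varepsilon$, we get $\mathbb E\mathcal R_T\le R_0+1+H\sqrt T/2$.

*Number of probes.* The loss term in (5) is at least $-HT$, and $R_0+1\le HT$. So $\mathbb E\sum_t\lambda_t\le4HT/\varepsilon$. As $\varepsilon\Lambda=5T^{1/6}$, this gives $\mathbb E\sum_t\gamma_t\le HT^{5/6}$.

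*Violation.* Take $\lambda=\Lambda$ and use $\mathrm{KL}(\Lambda\|\theta)\le\Lambda\ln T$. Then
$$\mathbb E\sum_t\langle\rho_t,g_t\rangle\le bT+\frac{2HT}\Lambda+\frac{\ln T}\theta\le8\kappa T+17GT^{5/6}.$$
Lemma 6 adds $18\kappa T$, and each probe adds at most $H$. We have proved the following.

**Theorem 2.** *Let $\mathcal P$ be known, $A\ge2$, and $T\ge(10SA/p)^6$. Against an oblivious adversary, Algorithm 1 satisfies*
$$\mathsf R_T\le\sqrt{HSAT}\,\big(\ln(SA)+3\big),\qquad\mathsf Z_T\le26\,\kappa T+\Big(\frac{17SA}p+H^2\Big)T^{5/6}.$$

## 5 Unknown Transition Function

Theorem 1 also applies when $\mathcal P$ is unknown. For the upper bound, play the uniform policy for $\lceil T^{2/3}\rceil$ episodes and form the empirical transition function $\widehat{\mathcal P}$. Then run Algorithm 1 for $\widehat{\mathcal P}$ in the remaining episodes. If an observation is impossible under $\widehat{\mathcal P}$, play arbitrarily from then on.

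Fix $\mathcal P$, put $\delta=T^{-1/4}$, and let $T\to\infty$. With probability $1-o(1)$, every reachable pair is visited $\Omega(T^{2/3})$ times and all estimates have error $\mathcal O(T^{-1/3}\sqrt{\ln T})$, by Hoeffding's inequality. For large $T$, the two transition functions then have the same trajectories, and $p(\tau)/\widehat p(\tau)\in[1-\delta,1+\delta]$ for each $\tau$. This event does not depend on the losses or constraints. Its complement contributes $o(T)$.

On this event, the conditional law of each episode has density in $[1-\delta,1+\delta]$ relative to its law under $\widehat{\mathcal P}$. This changes the analysis of Section 4.2 in three places.

- The conditional means of $\widehat\ell_t$ and $\widetilde g_t$ move by at most $\delta d$ in $\ell_1$, since their expected norms under $\widehat{\mathcal P}$ are at most $d$.
- The second moments grow by a factor of at most $1+\delta$.
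- The expected loss and cost of every policy move by at most $\delta H$. By Lemma 6, the comparator's occupancy under $\widehat{\mathcal P}$ therefore has inner product at most $8\kappa(\widehat{\mathcal P})+\delta H$ with $g_t$.

The new terms proportional to $\lambda_t$ have coefficient $o(\varepsilon)$, so the spare term absorbs them. Thus (5) holds with an additional $\mathcal O(\delta d(1+\lambda)T)$ on the right. The same three steps give regret $o(T)$ and violation $26\kappa(\widehat{\mathcal P})T+o(T)$.

It remains to compare the two scales. Let $\mathcal P_n\to\mathcal P$ on the reachable pairs, with the same trajectories, and let $(\rho_n,\rho_n')$ attain (2) for $\mathcal P_n$. Pass to a subsequence along which $(\rho_n,\rho_n',\kappa(\mathcal P_n))\to(\rho,\rho',\bar\kappa)$. Then $\rho,\rho'\in\Omega$. The inequalities in Definition 1 are strict, so $r_{\rho_n}\le r_\rho$ for large $n$. Hence $\bar\kappa^2\le\Phi(\bar\kappa)$, which gives $\bar\kappa\le\kappa(\mathcal P)$.

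**Theorem 3.** *There is one algorithm, not given the transitions, such that for every fixed $\mathcal P$ with $A\ge2$, against an oblivious adversary,*
$$\mathsf R_T=o(T),\qquad\mathsf Z_T\le26\,\kappa(\mathcal P)\,T+o(T).$$
*The $o(T)$ terms depend on $\mathcal P$.*

## 6 Optimality of the Bounds

**Minimax Optimality:** Theorems 1 and 2 answer (Q). For every transition function with $A\ge2$,
$$\frac{c_0\,\kappa(\mathcal P)}{\ln(SA)\,(1+\ln H)^2}\ \le\ v^\star(\mathcal P)\ \le\ 26\,\kappa(\mathcal P).$$
By Theorem 3, the upper bound does not require knowledge of $\mathcal P$.

**Constant Factors:** In several cases the logarithms disappear. Call layers $h<h'$ *linked* if every pair in $E_h$ is compatible with every pair in $E_{h'}$. Set $t_1=1$. Let $t_{i+1}$ be the first layer after $t_i$ that is linked to it. If there is none, set $t_{i+1}=H+1$ and stop. This divides the horizon into blocks of lengths $L_i=t_{i+1}-t_i$.

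**Theorem 4.** *For $A\ge2$, the rates in Table 2 hold with absolute constants.*

*Proof.* See Appendix A.7. □

**Table 2:** Optimal hard violation per episode.

| Transition function | $v^\star(\mathcal P)$ |
|---|---|
| Deterministic | $\Theta\big((\sum_iL_i^2)^{1/2}\big)$ |
| Every next-layer state has positive probability after every action | $\Theta(\sqrt H)$ |
| Simple random walk on $\mathbb Z$ from $0$, unaffected by the actions | $\Theta(H^{3/4})$ |

For example, two deterministic corridors that separate at the first step and never meet have rate $\Theta(H)$. An arbitrarily small perturbation with full support has rate $\Theta(\sqrt H)$. So the optimal rate is discontinuous in $\mathcal P$ for large $H$.

The upper bounds have two limitations. The burn-in time in Theorem 2 is polynomial for deterministic transitions, but $1/p$ can be exponential in $H$ in general. Also, the analysis does not cover an adversary who sees whether the current episode is a probe. Theorem 1 has neither limitation.

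## 7 Conclusion

Under bandit feedback and adversarial constraints, sublinear regret forces linear hard violation in every CMDP with at least two actions. Against an oblivious adversary, the optimal slope is the reconnection scale, up to logarithms. We leave open a characterization up to absolute constants for all transition functions, and the number of episodes needed to approach the optimal slope.

## Broader Impact Statement

These results are theoretical. They show that per-episode safety guarantees proved under full feedback should not be assumed to hold when only one trajectory is observed.

## References

V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.

E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

Anonymous. Optimal regret and hard violation for constrained Markov decision processes with adversarial losses and constraints. Double-blind review version, n.d.

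L. Ásgeirsson. Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Mathematische Annalen*, 113, 1937.

X. Chen, Y. Han, and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021.

J. Fox. A bipartite analogue of Dilworth's theorem. *Order*, 23, 2006.

J. Fox, J. Pach, and C. D. Tóth. Turán-type results for partial orders and intersection graphs of convex sets. *Israel Journal of Mathematics*, 178, 2010.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 47, 1952.

F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*, 14, 1961.

S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 10, 2009.

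B. Matérn. *Spatial Variation*. Meddelanden från Statens Skogsforskningsinstitut, 1960.

F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, and N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.

E. Upfal. Tolerating a linear number of faults in networks of bounded degree. *Information and Computation*, 115, 1994.

K. Yu, J. Lee, and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

K. Yu, H. Wei, and D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.

J. Zhu, K. Yu, D. Lee, X. Liu, and H. Wei. An optimistic algorithm for online CMDPs with anytime adversarial constraints. *ICML*, 2025.

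A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

## A Appendix

We use one moment inequality twice. Let $W$ be a sum of independent symmetric variables, each with fourth moment at most three times its squared variance. Then $\mathbb EW^4\le3(\mathbb EW^2)^2$, and Hölder's inequality gives
$$2\,\mathbb EW^+=\mathbb E|W|\ge\sqrt{\mathbb EW^2/3}.\tag{6}$$

### A.1 Proof of Lemma 1 in Section 4.1

Let $\pi$ induce $\rho$. In each state choose an action $a^0(s)$ with $\pi(a^0(s)\mid s)\le1/2$. Let $\rho^0$ be the occupancy of the deterministic policy $a^0$. Use the loss $\ell(s,a)=\mathbf 1\{a=a^0(s)\}$ in every episode, and put
$$u=\frac{\langle\rho,\ell\rangle}H\mathbf 1-\ell,\qquad c^\dagger=\frac{\langle\rho,c\rangle}H\mathbf 1-c .$$
For every $\rho'\in\Omega$,
$$\langle\rho',u\rangle=-\langle\rho'-\rho,\ell\rangle,\qquad\langle\rho',c^\dagger\rangle=\langle\rho-\rho',c\rangle .$$
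In particular, $\langle\rho^0,u\rangle\le-H/2$.

Define two random instances, indexed by $\pm$. In both, $c_t=u/2+z_t/16$ with independent $z_t$ drawn before play:

- with probability $1/2$, $z_t\sim\mathsf D^\pm$;
- with probability $1/2$, $z_t=c^\dagger$ for $c\sim\mathsf D^+$.

Since $\|z_t\|_\infty\le2$, we have $c_t\in[-1,1]^E$ and $\langle\rho^0,c_t\rangle\le-H/8$ in both instances. In instance $-$, the occupancy $\rho$ is also feasible.

The observations along any trajectory have the same law in both instances. By induction, so does the sequence of policies played. Put $x_t=\langle\rho^{\pi_t}-\rho,\ell\rangle$. Instance $-$ shows that $\mathbb E\sum_tx_t\le\mathsf R_T$.

In instance $+$, given $\pi_t$ and with $c\sim\mathsf D^+$, the expected violation is
$$\frac12\mathbb E\Big(\frac{\langle\rho^{\pi_t},c\rangle}{16}-\frac{x_t}2\Big)^++\frac12\mathbb E\Big(\frac{\langle\rho-\rho^{\pi_t},c\rangle}{16}-\frac{x_t}2\Big)^+\ \ge\ \frac12\mathbb E\Big(\frac{\langle\rho,c\rangle}{16}-x_t\Big)^+ .$$
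Restrict the last expectation to the event $\langle\rho,c\rangle>0$, whose probability we call $q$. The result is at least $\Delta/32-qx_t/2$. Summing over $t$ proves the lemma. □

### A.2 Proof of Lemma 2 in Section 4.1

Draw independent uniform signs $\xi_i$. Under $\mathsf D^\pm$, put cost $\xi_iy_i/\rho(X_i)$ on $X_i$, cost $\pm\xi_iy_i/\rho(Y_i)$ on $Y_i$, and zero elsewhere. A trajectory meets at most one of $X_i$ and $Y_i$, so its costs have the same law in both cases. The value $\langle\rho,c\rangle$ is $0$ under $\mathsf D^-$ and $2\sum_i\xi_iy_i$ under $\mathsf D^+$. Apply (6). □

### A.3 Proof of Lemma 3 in Section 4.1

Let $n=\min\{k,\lfloor x/y\rfloor\}$, $m=\lfloor k/n\rfloor$ and $z=ny\le x$. Form $m$ groups of $n$ exclusive pairs. The groups receive independent costs, and all remaining costs are zero. We describe one group.

*Two dual families.* Draw $\sigma$ uniformly from the sphere of radius $\sqrt n$ in $\mathbb R^n$. Put
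$$\omega=\frac1{\sqrt n}\sum_i\sigma_i,\qquad\xi_i=\sigma_i-\frac\omega{\sqrt n},\qquad\alpha_i=\xi_i+\frac\omega n,\qquad\beta_i=\xi_i+\omega .$$
Since $\sum_i\xi_i=0$ and $\|\xi\|_2^2+\omega^2=n$,
$$\sum_i\alpha_i=\frac1n\sum_i\beta_i=\omega,\qquad\sum_i\alpha_i^2+\frac1n\sum_i\beta_i^2=n+1.\tag{7}$$

Write $\alpha_i=\langle u_i,\sigma\rangle$ and $\beta_j=\langle v_j,\sigma\rangle$. Direct calculation gives $\|u_i\|_2^2\le1$, $\|v_j\|_2^2\le2$, and
$$\langle u_i,v_j\rangle=(\mathbf 1\{i=j\}-1/n)+1/n=\mathbf 1\{i=j\}.$$
For $J\subseteq[n]$, consider the orthogonal map that fixes the span of $\{u_i:i\in J\}$ and negates its orthogonal complement. It preserves the law of $\sigma$ and negates $v_j$ for every $j\notin J$. Hence
$$(\alpha_J,\beta_{J^c})\ \text{ and }\ (\alpha_J,-\beta_{J^c})\ \text{ have the same law.}\tag{8}$$

*Bounded costs.* Clipping a cost from below would increase it and could destroy feasibility. The quadratic identity in (7) lets us avoid this. Put $s=\sqrt{32\ln(20k)}>9$ and
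$$\psi_0(t)=\frac ts+\frac{t^2-1}{2s^2}=\frac{(t+s)^2-s^2-1}{2s^2}\ge-1,\qquad\psi=\min\{1,\psi_0\}.$$
Under $\mathsf D^\pm$, put cost $z\psi(\alpha_i)/\rho(X_i)$ on $X_i$ and cost $y\psi(\pm\beta_i)/\rho(Y_i)$ on $Y_i$. All costs lie in $[-1,1]$.

Given a trajectory, let $J$ be the set of indices whose $X_i$ it meets. It meets no $Y_i$ with $i\in J$. So (8) gives the first twin property.

If $\psi$ were replaced by $\psi_0$, then by (7) the group would contribute exactly $z(\omega\pm\omega)/s$ to $\langle\rho,c\rangle$. Since $\psi\le\psi_0$, the second twin property follows.

*The gap.* For a unit vector $v$,
$$\mathbb E\langle v,\sigma\rangle^{2j}=\frac{(2j-1)!!\,n^j}{n(n+2)\cdots(n+2j-2)}\le(2j-1)!! .$$
Thus $\mathbb E\omega^2=1$ and $\mathbb E\omega^4\le3$. By (6), the unclipped value under $\mathsf D^+$ has expected positive part at least $z\sqrt{m/3}/s$.

The same moment bound shows that each $t\in\{\alpha_i,\beta_i\}$ has $\mathbb Et^4\le12$ and $\Pr(|t|>s/2)\le2\exp(-s^2/16)$. Also $\psi_0(t)-\psi(t)\le3t^2s^{-2}\mathbf 1\{|t|>s/2\}$. Cauchy–Schwarz gives
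$$\mathbb E[\psi_0(t)-\psi(t)]\le15s^{-2}\exp(-s^2/32)=\frac3{4ks^2}.$$
There are at most $2k$ such terms, each of weight at most $z$. The gap is therefore at least
$$\frac zs\Big(\sqrt{\frac m3}-\frac3{2s}\Big)\ge\frac{0.4\,z\sqrt m}s .$$
Finally, $m\ge k/(2n)$ and $n\ge\min\{k,x/(2y)\}$, so $z\sqrt m\ge\frac12\min\{ky,\sqrt{kxy}\}$. Since $5\sqrt{32}<30$, the lemma follows. □

### A.4 Proof of Lemma 4 in Section 4.1

Let $j=\lfloor(D-1)/N\rfloor$, so that $j+1\ge D/N$. Call layer $h+ij$ *checkpoint $i$*, for $0\le i\le N$. For a set $U$ at checkpoint $i<N$, let $\Gamma(U)$ be its cone at checkpoint $i+1$. If $j=0$, then $\Gamma(U)=U$. Put $\delta=w/8$.

**Claim.** Some such $U$ has $\mu(U)\ge\delta$ and $\mu(\Gamma(U))\le3/4$.

Suppose not. Set $B_N=\emptyset$. For $i=N-1,\dots,0$, let $B_i$ be an inclusion-maximal set at checkpoint $i$ satisfying
$$\mu(B_i)<\delta,\qquad\mu(\Gamma(B_i)\setminus B_{i+1})\le2\mu(B_i).$$
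The empty set satisfies both conditions, so $B_i$ exists.

Every nonempty $U$ at checkpoint $i<N$ that is disjoint from $B_i$ and has $\mu(U)<\delta$ then satisfies
$$\mu(\Gamma(U)\setminus B_{i+1})>2\mu(U).\tag{9}$$
Otherwise $U\cup B_i$ would satisfy the second condition. Maximality would give $\delta\le\mu(U\cup B_i)<2\delta$. But then $\mu(\Gamma(U\cup B_i))<5\delta\le5/8$, contrary to our supposition.

The set $F\setminus B_0$ has mass at least $7\delta$, so it contains an element $e$ with $\mu(e)\ge\delta/d$. Put $U_0=\{e\}$ and $U_{i+1}=\Gamma(U_i)\setminus B_{i+1}$. By (9), the mass at least doubles until it reaches $\delta$. This happens at some $i\le N-1$, and then $\mu(\Gamma(U_i))>3/4$. But $\Gamma(U_i)$ lies in a cone of $e$ at a layer no later than $h+D-1$. By (F2), this contradicts the hypothesis on $F$. The claim follows.

Take $U$ from the claim, in layer $h_0$, and put $h_1=h_0+\lfloor j/2\rfloor$. By (F2), $\delta\le\mu(C_t(U))\le3/4$ for $h_0\le t\le h_0+j$. Define
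$$Y=\bigcup_{t=h_0}^{h_1}C_t(U),\qquad X=\bigcup_{t=h_1}^{h_0+j}\big(E_t\setminus C_t(U)\big).$$
A trajectory that meets $Y$ stays in the cones and so misses $X$. Each union has at least $(j+1)/2\ge D/(2N)$ layers, which gives the stated masses.

The proof uses only (F1) and (F2), and both are symmetric under time reversal. □

### A.5 Proof of Lemma 5 in Section 4.2

Put $M=\sum_{e\in E_0}\rho(e)r(e)$. By (2), $M\le\kappa^2$ and $\rho(E\setminus E_0)\le\kappa$. Since $\mathbb EK_e=1$, the bias of $\widehat V$ is at most $\kappa$. It suffices to show that $\operatorname{Var}\widehat V\le58M$.

Let $B(e)$ be the set of blockers of $e$, and let $I(f)$ be the set blocked by $f$. Each layer has mass one, so $\rho(I(f))\le4r(f)$. For $B\subseteq E_0$, put $\Pi(B)=\prod_{f\in B}(1-q_f)^{-1}$ and $B_{\prec f}=\{f'\in B:f'\prec f\}$. Telescoping gives
$$\Pi(B)=1+\sum_{f\in B}\frac{q_f}{1-q_f}\Pi(B_{\prec f})\le1+\sum_{f\in B}2q_f\,\Pi(B_{\prec f}).\tag{10}$$

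We first prove, by induction along $\prec$, that
$$u(f):=\sum_{e\in I(f)}\rho(e)\,\Pi(B(e)_{\prec f})\le8r(f).\tag{11}$$
If $f'\prec f$ and $I(f')$ meets $I(f)$, then $|h(f')-h(f)|<4r(f)$. Such elements $f'$ have total mass at most $8r(f)$. Summing over them, (10) and the induction hypothesis give
$$u(f)\le4r(f)+\sum_{f'}2q_{f'}u(f')\le4r(f)+\tfrac12\sum_{f'}\rho(f')\le8r(f).$$

Now $\operatorname{Var}\widehat V\le\sum_{e,e'}\rho(e)\rho(e')|\operatorname{Cov}(K_e,K_{e'})|$. We split this sum into three parts.

*Diagonal terms.* We have $\mathbb EK_e^2=\Pi(B(e))/q_e$. Also $r(e)\le r(f)$ for $e\in I(f)$. By (10) and (11), these terms total at most
$$32\sum_e\rho(e)r(e)\Pi(B(e))\le32\Big(M+\sum_f2q_f\,r(f)\,u(f)\Big)\le48M .$$

*One element blocks the other.* Here $K_eK_{e'}=0$, so the covariance is $-1$. These terms total $2\sum_f\rho(f)\rho(I(f))\le8M$.

*All other pairs.* Here the covariance is $\Pi(B(e)\cap B(e'))-1$. By (10) and (11), these terms total at most $\sum_f2q_f\,\rho(I(f))\,u(f)\le2M$.

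Thus $\mathbb E|\widehat V-V|\le(1+\sqrt{58})\kappa\le9\kappa$. □

### A.6 Proof of Lemma 6 in Section 4.2

Put $\bar\chi=\mathbb E\chi(\widehat V)\in[0,1]$. Since $\mathbb EK_f=1$, implication (1) gives
$$\mathbb E|\widehat V_e-\widehat V|\le\rho\{f\in E_0:f\not\sim e\}\le4r(e)+n(e),$$
where $n(e)=\rho\{f\in E_0:|h(e)-h(f)|<2r(f)\}$. The function $\chi$ takes values in $[0,1]$ and is $1/\kappa$-Lipschitz. Therefore
$$|\mathbb E\chi(\widehat V_e)-\bar\chi|\le\frac{4\min\{r(e),\kappa\}+n(e)}\kappa .$$

For every $\rho'\in\Omega$, equation (2) gives $\sum_e\rho'(e)\min\{r(e),\kappa\}\le\kappa^2$. Exchanging sums gives $\sum_e\rho'(e)n(e)\le4M\le4\kappa^2$. Hence
$$|\langle\rho',g\rangle-\bar\chi\langle\rho',c\rangle|\le8\kappa.\tag{12}$$
This proves the first inequality.

For the second, we have the pointwise bound
$$V^+-V\chi(\widehat V)\le\kappa+|\widehat V-V| .$$
Indeed, if $V>0$, the left side is at most $V\mathbf 1\{\widehat V<\kappa\}$. If $V\le0$, it is at most $|V|\mathbf 1\{\widehat V>0\}$. Lemma 5 now gives $V^+\le\bar\chi V+10\kappa$. Apply (12) with $\rho'=\rho$. □

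### A.7 Proof of Theorem 4 in Section 6

In each case we bound $\kappa$ from above and use Theorem 2. The lower bounds come from Lemmas 1 and 2.

*Deterministic transitions.* By (F1), linked layers remain linked when moved farther apart. So an element of block $i$ has radius at most $L_{i-1}+L_i+L_{i+1}$, where missing blocks have length zero. Thus
$$\kappa^2\le\sum_iL_i(L_{i-1}+L_i+L_{i+1})\le3\sum_iL_i^2 .$$

For the lower bound, block $i$ contains incompatible elements $e_i$ and $f_i$ in its first and last layers. This follows from the minimality of $t_{i+1}$, or from $A\ge2$ when $L_i=1$. Keep the odd or the even blocks, whichever have the larger sum of $L_i^2$.

Elements of different kept blocks lie in linked layers. By (F1), one trajectory $\tau$ contains all the kept $e_i$, and another trajectory $\tau'$ contains all the kept $f_i$. Since the transitions are deterministic, $\rho=(\mathbf 1_\tau+\mathbf 1_{\tau'})/2$ belongs to $\Omega$.

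In each kept block, let $Y_i$ be the part of $\tau$ up to a middle layer, and let $X_i$ be the part of $\tau'$ from that layer on. A trajectory meeting both would imply $e_i\sim f_i$, so the pair is exclusive. Both sets have mass at least $L_i/4$. Lemma 2 gives gap at least $(\sum_iL_i^2/96)^{1/2}$.

*Full support.* Adjacent layers are linked, so every radius is $1$ and $\kappa=\sqrt H$. The lower bound is (3).

*Random walk.* Pairs at positions $x,x'$ in distinct layers $h,h'$ are compatible exactly when $|x-x'|\le|h-h'|$. By Chebyshev's inequality, every layer has mass at least $3/4$ on $|x'|\le2\sqrt H$. So a pair at position $x$ has radius at most $|x|+2\sqrt H+1$. Since $\mathbb E|x|\le\sqrt H$ in every layer, $\kappa^2\le4H^{3/2}$.

For the lower bound, place $\Theta(\sqrt H)$ disjoint windows of $D=\lfloor\sqrt H\rfloor$ layers in the second half of the horizon. In each window, the sets $\{x\ge D\}$ and $\{x\le-D\}$ form an exclusive pair. By the central limit theorem, both have mass $\Omega(D)$ once $H$ exceeds an absolute constant. Lemma 2 gives gap $\Omega(H^{3/4})$. Smaller $H$ are covered by (3). □
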